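\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sx}{\mathsf{x}}
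\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Uniform Length Bounds for Evolutions of Critical Points\\ under Random Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for almost every load $u$, the solutions of the singularly perturbed gradient flow $\eps\dot x=-\nabla_xE(t,x)+u$ in a bounded region have length bounded independently of $\eps$ and of the initial datum, and that the bound is an integrable function of the load. The energy may be nonconvex, and nothing is assumed about its critical points. Its gradient has to be Lipschitz continuous and its Hessian has to satisfy an averaged Dini condition, which holds for all $C^{2,\alpha}$ energies. Without the Dini condition the mean length is $O(\log(1/\eps))$, and for $C^{1,\alpha}$ energies the uniform bound is false. As a consequence, the mean-field limit of evolutions of critical points introduced by Almi, Fornasier, and Huber solves a continuity equation with finite flux, and this flux accounts exactly for the dissipated energy. The estimate extends to semilinear parabolic equations, such as the Allen--Cahn equation, with randomness in finitely many modes of the load.
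\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Evolutions of critical points and the missing estimate}

A system that relaxes much faster than its environment changes is commonly described by
\begin{equation}\label{e.gf}
\eps\dot x(t)=-\nabla_xE(t,x(t))+u(t),\qquad t\in[0,1],
\end{equation}
where $E$ is an energy, $u$ is an external load, and $\eps>0$ is small. As $\eps\to0$ one expects a curve of critical points of $E(t,x)-u(t)\cdot x$, interrupted by jumps if $E$ is not convex. The natural way to construct and describe such a curve would be an estimate on the length,
\begin{equation}\label{e.BV}
\int_0^1|\dot x_\eps(t)|\di t\le C\qquad\text{uniformly in }\eps .
\end{equation}
For rate-independent systems dry friction provides this bound, and their vanishing-viscosity theory rests on it \cite{EM,MRS}. For \eqref{e.gf} the energy identity only controls $\eps\int|\dot x_\eps|^2$, which bounds the length by $C\eps^{-1/2}$. This degeneracy is singled out in \cite{AR,ARS} as a main difficulty of the subject. It is not a matter of technique. Even an autonomous gradient flow of a $C^\infty$ function can have bounded orbits of infinite length \cite{PdM}, and the classical results that exclude this require an analytic or o-minimal energy \cite{Loj,Kur}.

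The theory has therefore been developed without \eqref{e.BV}. Zanini \cite{Zanini} constructed the limit under transversality conditions, whose genericity is studied in \cite{ARS15}; see \cite{SS} for a degenerate situation. Agostiniani and Rossi \cite{AR} obtained compactness when the critical points are isolated. Recently Agostiniani, Rossi, and Savar\'e \cite{ARS} treated nonsmooth energies on Hilbert spaces under measure-theoretic conditions on the critical set. In finite dimension they obtain the following generic statement \cite[Corollary~1.4]{ARS}, which is the result closest to ours.

\begin{theorem}[Agostiniani, Rossi, and Savar\'e, 2026]\label{t.ARS}
Let $E\in C^3([0,1]\times\R^d)$ be semiconvex, with compact sublevels and with power $\partial_tE$ controlled by the energy. For almost every constant load $u\in\R^d$, the solutions of \eqref{e.gf} with a given initial datum and $\eps=\eps_n\to0$ have a subsequence converging pointwise to a Balanced Viscosity solution, that is, to a curve of critical points that dissipates energy only at jumps.
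\end{theorem}

This theorem is qualitative. It gives no bound on the length of the approximations or of their limit.

\subsection{Averaging over the load}

Random loads were brought into this problem by Almi, Fornasier, and Huber \cite{AFH}, who wanted to learn $E$ from evolutions started at random equilibria. They couple \eqref{e.gf} with an equation $\dot u=f(u)$ and consider the law $\eta^\eps_t$ of $(x(t),u(t))$, which satisfies
\begin{equation}\label{e.ce}
\partial_t\eta^\eps+\dive_xJ^\eps+\dive_u(f\eta^\eps)=0,\qquad J^\eps:=-\frac{\nabla_xE-u}{\eps}\,\eta^\eps .
\end{equation}
Assuming that critical points are isolated for every time and every load, they pass to the limit and propose to regard the result as a kind of transport. However, the mass of the flux $J^\eps$ is the expected length of a trajectory, for which no uniform bound was available. What survives in their limit is the equilibrium constraint, the equation for the law of $u$, and an energy balance on path space. The equation for the motion of $x$ is lost. A theory of continuity equations with finite, possibly singular flux has since been developed \cite{AlRS,ALS}, but to apply it one needs precisely the missing bound.

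We show that \eqref{e.BV} holds on average over the load, whatever the critical set of the energy. There are four results.

\medskip\noindent{\bf 1. A uniform length estimate.}
If $E\in C^{2,\alpha}$ and $U,K\subset\R^d$ are compact, Theorem~\ref{t.main} gives, for constant loads,
\[
\int_U\sup\Big\{\int_0^1|\dot x|\di t:\ \eps\in(0,1],\ x\colon[0,1]\to K\text{ solves }\eqref{e.gf}\Big\}\di u<\infty .
\]
The bound depends on $E$ only through its norm. The theorem also covers time-dependent loads and discontinuous Hessians that satisfy an averaged Dini condition. If $\nabla_xE$ is merely Lipschitz, it bounds the mean length by $C(1+\log(1/\eps))$.

\smallskip\noindent{\bf 2. A transport equation for the mean-field limit.}
Theorem~\ref{t.mf} shows that \eqref{e.ce} passes to the limit with a finite flux $J$. Off the critical set $J$ points in the direction of steepest descent, and the dissipated energy is $\int|\nabla_xE-u|\di|J|$. The energies may vary with $\eps$ at an arbitrary rate, so the theorem applies to energies learned from data.

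\smallskip\noindent{\bf 3. Infinite-dimensional state spaces.}
Theorem~\ref{t.hilbert} extends the length estimate to semilinear parabolic equations. The average is taken over finitely many modes of the load only.

\smallskip\noindent{\bf 4. Optimality.}
By Proposition~\ref{p.sharp}, the estimate can fail for a single load even if $E$ is smooth and strictly convex, its first moment cannot be replaced by a higher one, and it fails for $C^{1,\alpha}$ energies with $\alpha<1$. Thus two derivatives are the threshold. We do not know whether the logarithm can be removed in the borderline class $C^{1,1}$ when $d\ge2$.

\medskip
The proof sorts the times according to the size $\delta$ of the slope $|\nabla_xE-u|$. A region on which $\nabla_xE$ varies by $\delta$ can be visited with slope $\delta$ only for a set of loads of measure $O(\delta^d)$. Counting such regions, in the spirit of Yomdin's quantitative Sard theory \cite{Yomdin}, gives a mean length $O(1)$ for each dyadic $\delta$, provided that repeated visits are controlled. We control them through the energy balance and the Banach indicatrix, and this yields the logarithmic bound. To make the series in $\delta$ converge we distinguish two situations. Where the Hessian has two small eigenvalues, the count improves. Elsewhere the trajectory follows a one-dimensional valley, and it has two ways of returning to a given cross-section. It can turn around, which produces an exact critical point on the section, and such points are counted by the area formula. Or it can come back by another route, which forces a section of the graph of $E$ to have an almost bitangent plane, and this is rare.

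\medskip\noindent{\bf Notation.}
We write $|Z|$ for the Lebesgue measure of a set, $\|\cdot\|$ for the operator norm of a matrix, and $W_1$ for the $1$-Wasserstein distance. A \emph{dyadic number} is a number $2^{-j}$ with $j\ge0$ an integer. Dyadic intervals and cubes are closed. We often use the area formula \cite[Section~2.10]{AFP}: if $Z\subset\R^n$ is a Borel set, $\Phi\colon Z\to\R^n$ is Lipschitz, and $h\ge0$ is a Borel function, then
\[
\int_{\R^n}\sum_{y\in\Phi^{-1}(a)}h(y)\di a=\int_Zh\,|\det\nabla\Phi|\di y .
\]

\section{Controlled gradient flows}

\subsection{Main assumptions and statement}

We fix an integer $R\ge1$ and a number $L\ge1$, and we set
\[
K_R:=[-R,R]^d,\qquad\Omega:=[0,1]\times K_R,\qquad\Omega^+:=[0,1]\times K_{R+1}.
\]
Points of space-time are denoted by $z=(t,x)$. The loads are indexed by a parameter $v$ in a compact set $U\subset\R^d$. We assume the following.
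\begin{itemize}
\item[(A1)] $E(t,\cdot)$ is of class $C^1$, and $g:=\nabla_xE$ satisfies on $\Omega^+$
\[
|g|\le L,\qquad|g(t,x)-g(s,y)|\le L(|t-s|+|x-y|).
\]
\item[(A2)] $u\colon[0,1]\times U\to\R^d$ is continuous, and
\[
|u|\le L,\qquad|u(t,v)-u(s,v)|\le L|t-s|,\qquad|v-\tilde v|\le L|u(t,v)-u(t,\tilde v)|.
\]
\end{itemize}
We write $F_v(t,x):=E(t,x)-u(t,v)\cdot x$ and $w_v:=\nabla_xF_v$, so that the equation reads
\begin{equation}\label{e.gfv}
\eps\dot x(t)=-w_v(t,x(t)).
\end{equation}
By (A1) the Hessian $\nabla_x^2E$ exists and is symmetric almost everywhere. We measure its oscillation by
\[
\osc(Z):=\esssup_{z,\tilde z\in Z\cap\Omega^+}\|\nabla_x^2E(z)-\nabla_x^2E(\tilde z)\|,\qquad
\omega(r):=\int_\Omega\osc\big(z+[-r,r]^{1+d}\big)\di z,
\]
and we set
\[
\I(\eps_0):=1+\int_{\eps_0}^1\frac{\omega(r)}{r}\di r .
\]
The averaged Dini condition is
\begin{itemize}
\item[(A3)] $\I(0)<\infty$.
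\end{itemize}

\begin{remark}\label{r.ass}
Condition (A1) holds for the $C^{1,1}$ energies of \cite{AFH}, and it already implies $\I(\eps_0)\le C(1+\log(1/\eps_0))$. Condition (A2) holds for constant loads $u(t,v)=v$, and more generally for the flow of $\dot u=f(u)$, $u(0)=v$, with $f$ locally Lipschitz and of linear growth. Condition (A3) holds if $\nabla_x^2E$ is H\"older continuous, or H\"older continuous on each cell of a finite polyhedral partition, since then $\omega(r)\le Cr^\alpha$. Coercivity and power control will play no role. Their only purpose would be to confine the solutions to some cube $K_R$ uniformly in $\eps$, as in \cite[Section~2.1]{AFH}.
\end{remark}

\begin{theorem}\label{t.main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\eps_0\in[0,1)$. There is a Borel function $\Theta\colon U\to[0,\infty]$ with
\begin{equation}\label{e.main}
\int_U\Theta(v)\di v\le C(d,L,R)\,\I(\eps_0)
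\end{equation}
such that, for every $v\in U$ and every $\eps\in(0,1]$ with $\eps\ge\eps_0$, every solution $x\colon[0,1]\to K_R$ of \eqref{e.gfv} satisfies
\[
\int_0^1|\dot x(t)|\di t\le\Theta(v).
\]
In particular, under {\rm(A3)} a single integrable function of the load bounds the length for all $\eps\in(0,1]$.
\end{theorem}

In view of Section~\ref{s.hilbert} we prove the theorem for a larger class of curves. Fix $k\in\{1,\dots,d\}$ such that, for a.e.\ $z\in\Omega^+$, the matrix $A=\nabla_x^2E(z)$ has the following property:
\begin{equation}\label{e.k}
\text{the spectrum of $A$ meets at most $k$ of the intervals }\pm[2^j,2^{j+1}),\ j\in\mathbb Z .
\end{equation}
The choice $k=d$ is always possible. Set $\theta:=1/(30\sqrt k)$.

\begin{definition}\label{d.approx}
A Lipschitz curve $x\colon[0,1]\to K_R$ is an \emph{approximate solution} of \eqref{e.gfv} if there are a number $\kappa\in[1/L,L]$ and a Lipschitz function $q\ge0$ with $q(0)\le L$ such that, almost everywhere,
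\begin{equation}\label{e.approx}
|\eps\dot x+w_v(t,x)|\le q,\qquad\kappa\dot q+\frac q\eps\le\theta(|\dot x|+1).
\end{equation}
\end{definition}

\begin{proposition}\label{p.approx}
Theorem~\ref{t.main} holds for approximate solutions.
\end{proposition}

Exact solutions correspond to $q\equiv0$, so it suffices to prove the proposition. Until the end of Section~\ref{s.proof}, the letter $C$ denotes constants that depend only on $d$, $L$, and $R$.

\subsection{Energy estimates}

Let $x$ be an approximate solution. We drop the index $v$ and set
\[
z(t):=(t,x(t)),\qquad W(t):=w(z(t)),\qquad S:=|W|+q,\qquad e:=\dot x+\frac W\eps .
\]
We call $S$ the \emph{slope}. For exact solutions $e=0$. For a set of times $T$, its length and its dissipation are
\[
\ell(T):=\int_T|\dot x|\di t,\qquad\D(T):=\int_TS|\dot x|\di t,
\]
and we abbreviate $\ell:=\ell([0,1])$, which is finite.

\begin{lemma}\label{l.energy}
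Almost everywhere, $\eps|\dot x|\le S$ and $\dot S\le C(|\dot x|+1)$. Moreover,
\begin{equation}\label{e.e}
\int_0^1|e|\di t\le\int_0^1\frac q\eps\di t\le\theta(\ell+1)+L^2,
\end{equation}
and for every interval $J=[s,t]\subset[0,1]$
\begin{align}
|F(t,x(t))-F(t,x(s))|&\le\D(J)+C|J|,\label{e.F}\\
\D(J)&\le4\big(F(t,x(s))-F(t,x(t))\big)+C\Big(S(s)^2+\eps|J|+\int_J|x(\xi)-x(s)|\di\xi\Big).\label{e.D}
\end{align}
In particular, $\D([0,1])\le C$.
\end{lemma}

\begin{proof}
The pointwise bounds follow from \eqref{e.approx} and $|\dot W|\le L|\dot x|+2L$. Integrating the second inequality in \eqref{e.approx} gives \eqref{e.e}.

For fixed $x$ and $y$, the function $t\mapsto F(t,x)-F(t,y)$ is $2L|x-y|$-Lipschitz. Differentiating $\xi\mapsto F(\xi,x(\xi))-F(\xi,x(s))$, we obtain
\begin{equation}\label{e.chain}
\Big|F(t,x(t))-F(t,x(s))-\int_JW\cdot\dot x\di\xi\Big|\le2L\int_J|x(\xi)-x(s)|\di\xi,
\end{equation}
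which implies \eqref{e.F}. Put $p:=\eps|\dot x|$, so that $S\le p+2q$. By \eqref{e.approx}, Young's inequality, and $\theta\le1/30$,
\[
\eps(W\cdot\dot x+\kappa q\dot q)\le-p^2-q^2+(1+\theta)pq+\theta\eps q\le-\tfrac14p(p+2q)+\eps^2 .
\]
Hence $\frac14S|\dot x|\le-W\cdot\dot x-\kappa q\dot q+\eps$. We integrate over $J$ and use \eqref{e.chain} to get \eqref{e.D}.
\end{proof}

\section{Proof of the length estimate}\label{s.proof}

We may assume $\eps_0>0$. Indeed, for $\eps_0=0$ we take the lower limit of the functions $\Theta$ obtained for $\eps_0=1/n$ and apply Fatou's lemma. Throughout this section $x$ is an approximate solution with $\eps\ge\eps_0$. The families of space-time sets and the functions of $v$ that we construct do not depend on $x$ or on $\eps$.

\subsection{Controlling repeated visits}

By \eqref{e.D}, a trajectory that returns near its starting point can dissipate little more than $\int_J|x-x(s)|$. We first show that these integrals can be summed over all time scales. For $J=[s,t]$ let
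\[
X(J):=\sum_{i=1}^d\int_J\dist\big(x_i(\xi),\mathrm{conv}\{x_i(s),x_i(t)\}\big)\di\xi,
\]
so that
\begin{equation}\label{e.X}
\int_J|x(\xi)-x(s)|\di\xi\le\sqrt d\,|J|\,|x(t)-x(s)|+X(J).
\end{equation}

\begin{lemma}\label{l.exc}
Let $M\ge1$. For each dyadic number $\delta$, let $\cJ_\delta$ be a finite family of closed subintervals of $[0,1]$ of length at most $\delta/M$, no three of which have a common point. Then
\[
\sum_\delta\frac1\delta\sum_{J\in\cJ_\delta}X(J)\le\frac{4\sqrt d}{M}\,\ell .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_i(a)$ be the set of excursions of $x_i$ from the level $a$, that is, of the nonempty open intervals on which $x_i\ne a$ and at both ends of which $x_i=a$. The $i$-th integrand in $X(J)$ is the measure of the set of levels $a$ that strictly separate $x_i(\xi)$ from both $x_i(s)$ and $x_i(t)$. For each such $a$, the time $\xi$ belongs to an excursion $I\in\mathcal E_i(a)$ contained in $J$. An excursion $I$ is contained in at most two members of $\cJ_\delta$, and in none unless $\delta\ge M|I|$. By Fubini's theorem and the area formula, the sum is therefore at most
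\[
\sum_i\int_\R\sum_{I\in\mathcal E_i(a)}\sum_{\delta\ge M|I|}\frac{2|I|}\delta\di a
\le\frac4M\sum_i\int_\R\#x_i^{-1}(a)\di a=\frac4M\sum_i\int_0^1|\dot x_i|\di t .\qedhere
\]
\end{proof}

\begin{definition}\label{d.box}
A \emph{box of scale} $\delta=\delta(P)$ is a set $P=I\times B\subset\Omega$, where $I$ is a dyadic interval of length $\delta$, $B$ is compact and convex, and $\diam g(P)\le40dL\delta$. The box is \emph{active} for $v$ if $\min_P|w_v|\le\delta$. For a family $\cP$ with finitely many boxes of each scale we set
\[
\Theta_\cP(v):=\sum_{P\in\cP\text{ active for }v}\diam P,\qquad[\cP]:=\sum_{P\in\cP}\delta(P)^d\diam P .
\]
A time $t$ is \emph{captured} by $\cP$ if $S(t)>\eps$ and there is $P\in\cP$ with $z(t)\in P$ and $\delta(P)/2<S(t)\le\delta(P)$.
\end{definition}

Every dyadic cube $P\subset\Omega$ is a box, and it contributes $\sqrt{d+1}\,|P|$ to $[\cP]$. If $P$ is active, then $|w_v|\le C\delta(P)$ on all of $P$. By (A2), the parameters for which $P$ is active therefore form a set of diameter at most $C\delta(P)$, and
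\begin{equation}\label{e.mean}
\int_U\Theta_\cP(v)\di v\le C[\cP].
\end{equation}

\begin{lemma}\label{l.box}
Let $\cC$ be the set of times captured by $\cP$. For every integer $M\ge1$,
\[
\ell(\cC)\le C\Big(M\Theta_\cP(v)+1+\frac\ell M\Big).
\]
\end{lemma}

\begin{proof}
Fix a dyadic $\delta\ge\eps$. For each box $P=I\times B\in\cP$ of scale $\delta$, cut $I$ into $M$ equal closed intervals. For each of these intervals $I'$, let $J=[s,t]$ be the convex hull of the compact set
\[
\{\xi\in I':\ x(\xi)\in B,\ \delta/2\le S(\xi)\le\delta\},
\]
provided that this set is not empty. In that case $P$ is active, the segment joining $x(s)$ and $x(t)$ lies in $B$, and $S(s)\le\delta\le\diam P$. By \eqref{e.D} and \eqref{e.X},
\[
\D(J)\le C\big(\delta\diam P+\eps|J|+X(J)\big).
\]
From these finitely many intervals we extract a minimal subfamily $\cJ_\delta$ with the same union. No three of its members have a common point, and it covers $\cC\cap\{\delta/2<S\le\delta\}$. Consequently,
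\[
\ell(\cC)\le\sum_{\delta\ge\eps}\frac2\delta\sum_{J\in\cJ_\delta}\D(J)
\le CM\Theta_\cP(v)+C\sum_{\delta\ge\eps}\frac\eps\delta+C\sum_{\delta\ge\eps}\frac1\delta\sum_{J\in\cJ_\delta}X(J),
\]
and we conclude by Lemma~\ref{l.exc}.
\end{proof}

Applied with a large $M$ to all dyadic cubes of side at least $\eps_0$, this lemma already gives the logarithmic bound. For \eqref{e.main} we apply it to a much smaller family and treat the remaining times differently.

\subsection{Valleys}

We set
\[
\gamma:=\frac1{4(d+4)},\qquad m:=4d+2,
\]
and we let $r_0\le1/16$ be a dyadic number, to be taken small in terms of $d,L,R$. The constants $C$ do not depend on $r_0$. If $Q$ is a cube, $cQ$ denotes the concentric cube with $c$ times its side, intersected with $\Omega^+$.

\begin{definition}
A dyadic cube $Q\subset\Omega$ of side $r\in[\eps_0,r_0]$ is \emph{good} if there are a number $\lambda\in[r,L/\gamma]$ and a symmetric matrix $A$, satisfying \eqref{e.k} and with eigenvalues $\lambda_1,\dots,\lambda_d$, such that
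\[
|\lambda_1|\le\lambda,\qquad|\lambda_i|\ge\lambda\ \text{ for }i\ge2,\qquad\|\nabla_x^2E-A\|\le\gamma\lambda\ \text{ a.e.\ in }9Q .
\]
\end{definition}

If $d=1$, all cubes of admissible side are good, with $A=0$ and $\lambda=L/\gamma$. The components transversal to the valley, introduced below, are then absent.

Let $\cQ$ be the finite family of maximal good cubes. They have disjoint interiors. Suppose that $Q,\tilde Q\in\cQ$ have sides $r,\tilde r$ and that $3Q\cap3\tilde Q\neq\emptyset$. Then
\begin{equation}\label{e.whitney}
r/2\le\tilde r\le2r .
\end{equation}
Indeed, if $\tilde r\le r/4$, the parent $\hat Q$ of $\tilde Q$ satisfies $9\hat Q\subset9Q$, because $\frac32r+11\tilde r\le\frac92r$. Thus $\hat Q$ would be good, against maximality. It follows that each point lies in at most $C$ of the sets $3Q$, $Q\in\cQ$. With $\phi_Q:=(1-2\dist_\infty(\cdot,Q)/r)_+$, where $\dist_\infty$ refers to the maximum norm, we define on $\Omega^+$
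\[
\chi_Q:=\frac{\phi_Q}{\max\{1,\sum_{\tilde Q\in\cQ}\phi_{\tilde Q}\}} .
\]
The function $\chi_Q$ vanishes outside $2Q$ and is $C/r$-Lipschitz. Moreover $\sum_Q\chi_Q\le1$, with equality on every good cube. For $Q\in\cQ$ of side $r$ we put
\[
\tau:=r^m,\qquad T_Q:=\{t:\ z(t)\in2Q,\ \eps<S(t)\le\tau\},\qquad G_Q:=\{t:\ z(t)\in3Q\}.
\]
The next lemma is the only place where $\omega$ enters.

\begin{lemma}\label{l.bad}
Let $\delta_0:=(r_0/2)^m$. There is a family of boxes $\cP_0$ with $[\cP_0]\le C\I(\eps_0)$ and with the following property. If $\eps<S(t)\le\delta_0$ and $t$ is not captured by $\cP_0$, then
\[
\sum_{Q\in\cQ}\mathbf 1_{T_Q}(t)\,\chi_Q(z(t))=1 .
\]
\end{lemma}

\begin{proof}
For a dyadic $\delta\in[\eps_0,\delta_0]$ let $r=r(\delta)$ be the smallest dyadic number with $(r/2)^m\ge\delta$. Then $r\in[\eps_0,r_0]$ and $\delta\le r^2$, and each $r$ comes from at most $m$ values of $\delta$.

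Let $Q\subset\Omega$ be a dyadic cube of side $r(\delta)$ that is not good, so that $d\ge2$. Put $o:=\osc(9Q)\le2L$ and $b:=r+o$. We choose a value $A$ of the Hessian in $9Q$ that is symmetric, satisfies \eqref{e.k} and $\|A\|\le L$, and has $\|\nabla_x^2E-A\|\le o$ a.e.\ in $9Q$. Almost every point of $9Q$ provides one. We order its eigenvalues by increasing modulus. Then
\[
|\lambda_1|\le|\lambda_2|<\max\{r,o/\gamma\}\le b/\gamma,
\]
since otherwise $Q$ would be good with $\lambda=|\lambda_2|$. We cut $Q$ by a grid that has mesh $\delta/b$ along the first two eigenvectors and mesh $\delta$ along the other eigenvectors and in time. On each piece $P$,
\[
\diam g(P)\le\sqrt2(1+1/\gamma)\delta+3L\sqrt d\,\delta+L\delta\le40dL\delta,
\]
so $P$ is a box of scale $\delta$. The cells of the grid have diameter at most $C\delta/b\le Cr$, hence there are at most $Cr^{d+1}b^2\delta^{-d-1}$ pieces. Their total contribution to $[\,\cdot\,]$ is at most $Cb|Q|$.

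Let $\cP_0$ consist of all these pieces, for all $\delta$ and $Q$. Since $9Q\subset z+[-5r,5r]^{1+d}$ for $z\in Q$, and since $\omega$ is nondecreasing,
\[
[\cP_0]\le C\sum_{r\in[\eps_0,r_0]\text{ dyadic}}\big(r+\omega(5r)\big)\le C\I(\eps_0).
\]

Now let $t$ be as in the statement, and take the dyadic $\delta$ with $\delta/2<S(t)\le\delta$. A dyadic cube in $\Omega$ of side $r(\delta)$ that contains $z(t)$ must be good. Hence $\sum_Q\chi_Q(z(t))=1$. By \eqref{e.whitney}, each $Q\in\cQ$ with $z(t)\in2Q$ has side at least $r(\delta)/2$, and therefore $t\in T_Q$.
\end{proof}

Until Section~\ref{s.concl} we fix $Q\in\cQ$, together with its data $r,\tau,\lambda,A$. We write vectors as $x=(x_1,x')$ in an orthonormal eigenbasis of $A$, so that $x_1$ is the coordinate along the valley. On every time slice of $9Q$,
\begin{equation}\label{e.affine}
x\mapsto g(t,x)-Ax\quad\text{is $\gamma\lambda$-Lipschitz.}
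\end{equation}
This holds for a.e.\ $t$ by Fubini's theorem, and for every $t$ by continuity. In particular, if $(t,x),(t,\tilde x)\in9Q$ and $x_1=\tilde x_1$, then
\begin{equation}\label{e.T}
|x-\tilde x|\le\frac2r|g'(t,x)-g'(t,\tilde x)|,\qquad|g_1(t,x)-g_1(t,\tilde x)|\le2\gamma|g'(t,x)-g'(t,\tilde x)|.
\end{equation}

We next single out the points at which the restriction of $E(t,\cdot)$ to a hyperplane $\{x_1=a\}$ has an almost bitangent plane. For a dyadic $\sigma<\tau$, let $\cB_\sigma$ be the set of $(t,x)\in2Q\cap\Omega$ for which there is a vector $h$ with $h_1=0$, $|h|\ge r/2$, $x+h\in K_R$, and
\begin{equation}\label{e.bit}
|g(t,x+h)-g(t,x)|\le C_1\sqrt\sigma,\qquad|E(t,x+h)-E(t,x)-g(t,x)\cdot h|\le C_1\sigma .
\end{equation}
The constant $C_1=C_1(d,L,R)$ is fixed in the proof of Lemma~\ref{l.along}, by estimates that do not involve these sets. We also put $\cB_\tau:=2Q\cap\Omega$. Let $\cP_Q$ be the family of all dyadic cubes in $\Omega$, of any side $\sigma\le\tau$, that meet $\cB_\sigma$.

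\begin{lemma}\label{l.bit}
We have $[\cP_Q]\le C|Q|$.
\end{lemma}

\begin{proof}
Let $Z_\sigma\subset3Q$ be the union of the cubes of side $\sigma$ in $\cP_Q$. Clearly $|Z_\tau|\le C|Q|$. For $\sigma<\tau$ we show that
\begin{equation}\label{e.Z}
|Z_\sigma|\le C\sqrt\sigma\,r^{-d}.
\end{equation}
This suffices, because $\sqrt\tau\,r^{-d}=r^{d+1}$. If $d=1$ the set is empty, so let $d\ge2$.

For fixed $h$, both expressions in \eqref{e.bit} are $C$-Lipschitz in $(t,x)$, the second being the modulus of $\int_0^1(g(t,x+sh)-g(t,x))\cdot h\di s$. Hence each point of $Z_\sigma$ satisfies \eqref{e.bit} with a larger constant, for some $h$ with $h_1=0$, $|h|\ge r/2$, and $x+h\in K_{R+1}$.

Fix $t$ and $a$, and consider $\phi(y):=E(t,a,y)$ on the convex set $\{y\in\R^{d-1}:(a,y)\in K_{R+1}\}$. This set contains a $\sqrt\sigma$-net with at most $C\sigma^{-(d-1)/2}$ points. To each $y$ with $(t,a,y)\in Z_\sigma$ we assign a point $p$ of the net within distance $\sqrt\sigma$ of $y+h'$. By Taylor's formula,
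\begin{equation}\label{e.p}
|p-y|\ge r/4,\qquad|\nabla\phi(p)-\nabla\phi(y)|\le C\sqrt\sigma,\qquad|\phi(p)-\phi(y)-\nabla\phi(y)\cdot(p-y)|\le C\sigma .
\end{equation}
Suppose that $y$ and $y_0$ are assigned the same $p$, and put $\xi:=\nabla\phi(y)$, $\xi_0:=\nabla\phi(y_0)$. Then $|\xi-\xi_0|\le C\sqrt\sigma$, and $|y-y_0|\le C\sqrt\sigma/r$ by \eqref{e.T}. Subtracting the last expressions in \eqref{e.p} for $y$ and $y_0$ gives
\[
|(\xi-\xi_0)\cdot(p-y_0)|\le C\sigma+|\phi(y)-\phi(y_0)-\xi\cdot(y-y_0)|\le C\sigma r^{-2}.
\]
Keeping $y_0$ fixed, we see that $\xi$ lies in the intersection of a ball of radius $C\sqrt\sigma$ with a slab of width $C\sigma r^{-3}$. This intersection has measure at most $C\sigma^{d/2}r^{-3}$ in $\R^{d-1}$. Summing over $p$, we find that $\nabla\phi$ maps the slice $\{y:(t,a,y)\in Z_\sigma\}$ into a set of measure at most $C\sqrt\sigma\,r^{-3}$. By \eqref{e.T}, the slice itself has measure at most $C\sqrt\sigma\,r^{-d-2}$. Since $t$ and $a$ range over intervals of length $Cr$, this proves \eqref{e.Z}.
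\end{proof}

\subsection{Motion across and along a valley}

In the next two lemmas $\chi$ stands for $\chi_Q(z(t))$. Across the valley the dynamics is hyperbolic, and a Lyapunov function controls the length.

\begin{lemma}\label{l.across}
There is a Borel function $\Theta_Q^\perp\ge0$ with $\int_U\Theta_Q^\perp\di v\le C|Q|$ such that
\[
\int_{T_Q}\chi|\dot x'|\di t\le\Theta_Q^\perp(v)+\int_0^1\chi\big(3\sqrt k\,|e|+d\gamma|\dot x|\big)\di t+Cr\,\ell(G_Q).
\]
\end{lemma}

\begin{proof}
We group $\lambda_2,\dots,\lambda_d$ according to the intervals in \eqref{e.k}. This splits $\{x_1=0\}$ into at most $k$ orthogonal $A$-invariant subspaces, with projections $\pi_i$. Let $\nu_i$ be the eigenvalue of least modulus in the $i$-th group, taken with its sign. Then $|\nu_i|\ge\lambda$, and $A/\nu_i$ has spectrum in $[1,2]$ on the $i$-th subspace.

At almost every time with $\chi>0$, property \eqref{e.affine} gives $|\dot W-A\dot x|\le\gamma\lambda|\dot x|+2L$. Since $\dot x=-W/\eps+e$, it follows that
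\[
\frac{\mathrm d}{\mathrm dt}\frac{|\pi_iW|}{\nu_i}\le-\frac{|\pi_iW|}\eps+2|\pi_ie|+\gamma|\dot x|+\frac{2L}\lambda
\le-|\pi_i\dot x|+3|\pi_ie|+\gamma|\dot x|+\frac{2L}\lambda .
\]
This is also true almost everywhere on $\{\pi_iW=0\}$, where the derivative vanishes. Consider the Lipschitz function
\[
V:=\chi\psi\sum_i\frac{\min\{|\pi_iW|,2\tau\}}{\nu_i},\qquad\psi:=\min\big\{1,(2-|W|/r^2)_+\big\}.
\]
The sum has modulus at most $2d\tau/r$. The factor $\chi\psi$ vanishes outside the closed set
\[
H:=\{t:\ z(t)\in2Q,\ |W(t)|\le2r^2\}\subset G_Q,
\]
and its derivative is bounded by $Cr^{-2}(|\dot x|+1)$. On $T_Q$ we have $\psi=1$ and $|\pi_iW|<2\tau$ for all $i$. Using $\tau r^{-3}\le r\le C/\lambda$ and $\sum_i|\pi_ie|\le\sqrt k|e|$, we obtain
\[
\dot V\le-\mathbf 1_{T_Q}\chi|\dot x'|+\chi\big(3\sqrt k\,|e|+d\gamma|\dot x|\big)+C\,\mathbf 1_H\Big(r|\dot x|+\frac1\lambda\Big).
\]
Integration gives the claimed inequality with
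\[
\Theta_Q^\perp(v):=\frac{C\tau}r+\frac C\lambda\big|\{t:\ |w_v(t,y)|\le2r^2\text{ for some $y$ with }(t,y)\in2Q\}\big| .
\]
It remains to integrate in $v$. By (A2) we have $|U|\le C$, and $\tau/r\le|Q|$. On a time slice of $2Q$ the component $g_1$ is $2\lambda$-Lipschitz, and $r^2\le\lambda r$. For fixed $t$, the condition in braces therefore confines $u(t,v)$ to a set of measure at most $C\lambda r^d$. By (A2) the same is true of $v$. Since $t$ ranges over an interval of length at most $2r$, we get $\int_U\Theta_Q^\perp\di v\le Cr^{d+1}$.
\end{proof}

Along the valley we count the crossings of the hyperplanes $\{x_1=a\}$.

\begin{lemma}\label{l.along}
Let $\cC_Q$ be the set of times captured by $\cP_Q$. There is a Borel function $\Theta_Q^\parallel\ge0$ with $\int_U\Theta_Q^\parallel\di v\le C|Q|$ such that
\[
\int_{T_Q}\chi|\dot x_1|\di t\le\Theta_Q^\parallel(v)+2\ell(\cC_Q\cap G_Q)+\int_0^1\chi\big(4|e|+4\gamma|\dot x|\big)\di t+Cr\,\ell(G_Q).
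\]
\end{lemma}

\begin{proof}
For a.e.\ $a\in\R$ there are finitely many times with $x_1(t)=a$, and at each of them $\dot x$ exists and $\dot x_1\ne0$. We call these times \emph{crossings}. At consecutive crossings $\dot x_1$ has opposite signs. By the area formula, the left-hand side is the integral in $a$ of the sum of $\chi$ over the crossings in $T_Q$. We divide these crossings into classes.

\smallskip\emph{Step 1: isolated crossings.}
A crossing $t_1\in T_Q$ is \emph{isolated} if there is a dyadic $\sigma\le\tau$ such that $z(t_1)\in\cB_\sigma$, $S(t_1)\le\sigma$, and $(t_1,t_1+\sigma/2]$ contains no crossing that belongs to $T_Q$. In that case $z(t_1)$ lies in an active cube $P\in\cP_Q$ of side $\sigma$. For each $a$, a cube $P$ arises in this way from at most two crossings, and it can do so only for $a$ in an interval of length $\diam P$. Thus isolated crossings contribute at most $2\Theta_{\cP_Q}(v)$.

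\smallskip\emph{Step 2: the loop that follows a crossing.}
Let $t_1\in T_Q$ be a crossing that is not isolated. Taking $\sigma=\tau$ above, we see that there is a next crossing $t_2$ in $T_Q$, and that $t_2-t_1\le\tau/2$. Let $\sigma\le\tau$ now be the smallest dyadic number with
\[
\sigma\ge\max\{S(t_1),S(t_2),t_2-t_1\},
\]
and put $J:=[t_1,t_2]$. For $t\in J$ and $i=1,2$ we have $|w(t,x(t_i))|\le C\sigma$. By \eqref{e.T} and Taylor's formula,
\begin{equation}\label{e.close}
|x(t_1)-x(t_2)|\le\frac{C\sigma}r,\qquad|F(t,x(t_1))-F(t,x(t_2))|\le\frac{C\sigma^2}{r^2}\le C\sigma .
\end{equation}
Hence $\D(J)\le C\sigma$ by \eqref{e.D}. Multiplying $\dot S\le C(|\dot x|+1)$ by $S$ and integrating, we get $\sup_JS^2\le C\sigma+C\sigma\sup_JS$, and so
\begin{equation}\label{e.S}
S\le C\sqrt\sigma\quad\text{on }J .
\end{equation}
Let $\tilde t\in(t_1,t_2]$ be the first crossing after $t_1$, whether or not it belongs to $T_Q$.

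\smallskip\emph{Step 3: return by another route.}
Suppose that $|x(\tilde t)-x(t_1)|\ge r$. For $i=1,2$ the vector $h:=x(\tilde t)-x(t_i)$ has $h_1=0$, and $|h|\ge r/2$ by \eqref{e.close} if $r_0$ is small. By \eqref{e.S},
\[
|g(t_i,x(t_i)+h)-g(t_i,x(t_i))|\le C\sqrt\sigma .
\]
By \eqref{e.F} on $[t_1,\tilde t]$, by \eqref{e.close}, and by the Lipschitz continuity in time of differences of $F$,
\[
|E(t_i,x(t_i)+h)-E(t_i,x(t_i))-g(z(t_i))\cdot h|=|F(t_i,x(\tilde t))-F(t_i,x(t_i))-W(t_i)\cdot h|\le C\sigma .
\]
We define $C_1$ in \eqref{e.bit} as the larger of these two constants. Then $z(t_1),z(t_2)\in\cB_\sigma$. As $t_1$ is not isolated, $t_2-t_1\le\sigma/2$. By the minimality of $\sigma$ we have $S(t_i)>\sigma/2$ for $i=1$ or $i=2$, and this $t_i$ belongs to $\cC_Q\cap G_Q$. A crossing occurs at most once as $t_1$ and at most once as $t_2$. By the area formula, this class contributes at most $2\ell(\cC_Q\cap G_Q)$.

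\smallskip\emph{Step 4: return through the same valley.}
Suppose now that $|x(\tilde t)-x(t_1)|<r$. Then $z(\tilde t)\in9Q$, and \eqref{e.T} and \eqref{e.S} give $|z(\tilde t)-z(t_1)|\le C\sqrt\tau/r\le Cr^2$. For small $r_0$ it follows that
\begin{equation}\label{e.weights}
\tilde t\in G_Q,\qquad\chi_Q(z(t_1))\le\chi_Q(z(\tilde t))+Cr .
\end{equation}
Call a crossing \emph{regular} if $\dot x_1W_1<0$ and $|W_1|>2\gamma|W'|$ there. If the first inequality fails, then $|\dot x_1|\le|e|$. If the second fails, then $|\dot x_1|\le|e|+2\gamma(|e|+|\dot x|)$. At a crossing that is not regular we thus have $|\dot x_1|\le2|e|+2\gamma|\dot x|$. By \eqref{e.weights} and the area formula, the crossings $t_1$ for which $t_1$ or $\tilde t$ is not regular contribute at most
\[
\int_0^12\chi\big(2|e|+2\gamma|\dot x|\big)\di t+Cr\,\ell(G_Q).
\]

\smallskip\emph{Step 5: turning around produces a critical point.}
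It remains to treat the situation of Step~4 when both $t_1$ and $\tilde t$ are regular. Then $W_1(t_1)$ and $W_1(\tilde t)$ have opposite signs. Let $A':=\mathrm{diag}(\lambda_2,\dots,\lambda_d)$. For $t\in[t_1,\tilde t]$, the map
\[
y\mapsto y-(A')^{-1}w'(t,a,y)
\]
is $\gamma$-Lipschitz on the closed ball of radius $r/2$ around $x'(t_1)$, by \eqref{e.affine}. It moves the centre by at most $C\tau/r\le r/4$. It therefore has a unique fixed point $y(t)$ in this ball, which depends continuously on $t$ and satisfies $w'(t,a,y(t))=0$. For $t\in\{t_1,\tilde t\}$, the second inequality in \eqref{e.T} yields
\[
|w_1(t,a,y(t))-W_1(t)|\le2\gamma|W'(t)|<|W_1(t)| .
\]
Hence $w_1(t,a,y(t))$ changes sign, and $w$ vanishes at a point of $3Q\cap\{x_1=a\}$ whose time lies in $(t_1,\tilde t)$. These time intervals are disjoint for different $t_1$. The number of crossings in the last class is therefore at most
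\[
N(a,v):=\#\{z\in3Q:\ x_1=a,\ w_v(z)=0\}.
\]
This is a Borel function, since it counts the points in the fibres of a compact set. By (A2), for each $z$ there is at most one $v=\Phi(z)$ with $w_v(z)=0$, and
\[
|\Phi(z)-\Phi(\tilde z)|\le L\big(|g(z)-g(\tilde z)|+L|t-\tilde t|\big)\le C|z-\tilde z|
\]
whenever $\Phi$ is defined at $z=(t,x)$ and $\tilde z=(\tilde t,\tilde x)$. The area formula on the $d$-dimensional set $3Q\cap\{x_1=a\}$ gives $\int_UN(a,v)\di v\le Cr^d$, and this set is empty for $a$ outside an interval of length $Cr$. In view of \eqref{e.mean} and Lemma~\ref{l.bit}, the function
\[
\Theta_Q^\parallel(v):=2\Theta_{\cP_Q}(v)+\int_\R N(a,v)\di a
\]
has the required properties.
\end{proof}

\subsection{Conclusion}\label{s.concl}

\begin{proof}[Proof of Proposition~\ref{p.approx} and Theorem~\ref{t.main}]
Let $\cP:=\cP_0\cup\bigcup_{Q\in\cQ}\cP_Q$, and let $\cC$ be the set of times that it captures. Since $\sum_Q|Q|\le|\Omega|$, Lemmas~\ref{l.bad} and~\ref{l.bit} give $[\cP]\le C\I(\eps_0)$. By Lemma~\ref{l.energy}, $\ell(\{S\le\eps\})\le1$ and $\ell(\{S>\delta_0\})\le C/\delta_0$. Lemma~\ref{l.bad} then yields
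\[
\ell\le\frac C{\delta_0}+\ell(\cC)+\sum_{Q\in\cQ}\int_{T_Q}\chi_Q(z(t))|\dot x|\di t .
\]
We apply Lemmas~\ref{l.across} and~\ref{l.along} to each $Q$. As $\sum_Q\chi_Q\le1$ and the sets $G_Q$ have bounded overlap,
\[
\ell\le\frac C{\delta_0}+C\ell(\cC)+\sum_Q\big(\Theta_Q^\perp+\Theta_Q^\parallel\big)(v)+7\sqrt k\int_0^1|e|\di t+\big((d+4)\gamma+Cr_0\big)\ell .
\]
We estimate $\ell(\cC)$ by Lemma~\ref{l.box} and $\int|e|$ by \eqref{e.e}. The total coefficient of $\ell$ on the right becomes
\[
\frac CM+\frac7{30}+\frac14+Cr_0,
\]
which is at most $3/4$ once $M$ is large and $r_0$ is small, both in terms of $d,L,R$. With these choices,
\[
\ell\le\Theta(v):=C\Big(1+\Theta_\cP(v)+\sum_{Q\in\cQ}\big(\Theta_Q^\perp+\Theta_Q^\parallel\big)(v)\Big).
\]
By \eqref{e.mean} and $\sum_Q|Q|\le|\Omega|$, this function satisfies \eqref{e.main}.
\end{proof}

\section{Mean-field limit as a transport equation}

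In this section $E\in C^1([0,1]\times\R^d)$, and $u(\cdot,v)$ solves $\dot u=f(u)$, $u(0)=v$, with $f$ locally Lipschitz and of linear growth. Thus (A2) holds.

\subsection{Evolutions of finite length}

A length bound makes available the arclength technique that Efendiev and Mielke \cite{EM} introduced for rate-independent systems.

\begin{definition}
A \emph{parametrized evolution of critical points} for the parameter $v$ is a Lipschitz curve $(\st,\sx)\colon[0,1]\to\Omega$, with $\st$ nondecreasing and onto $[0,1]$, such that $\sw:=w_v(\st,\sx)$ satisfies
\begin{equation}\label{e.par}
\dot\st\,\sw=0,\qquad|\sw|\,\dot\sx+|\dot\sx|\,\sw=0\qquad\text{a.e.\ in }[0,1].
\end{equation}
\end{definition}

The open set $\{\sw\ne0\}$ has countably many components. On each of them $\st$ is constant and $\sx$ follows an orbit of the gradient flow of the frozen energy. The chain rule gives
\[
\frac{\mathrm d}{\mathrm ds}F_v(\st,\sx)=-|\sw||\dot\sx|+\partial_tF_v(\st,\sx)\,\dot\st ,
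\]
so energy is dissipated at countably many times only. This is the parametrized form of a Balanced Viscosity solution, with the additional property that the whole curve, jump paths included, has finite length.

If $x$ is a viscous solution of length $\ell$, its \emph{normalized graph} is the parametrization $(\st,\sx)$ of $t\mapsto(t,x(t))$ on $[0,1]$ with $\dot\st+|\dot\sx|=1+\ell$.

\begin{lemma}\label{l.par}
Let $\eps_n\to0$ and $v_n\to v$, and let $\nabla_xE_n$ be continuous and converge to $\nabla_xE$ uniformly on $\Omega$. Let $x_n\colon[0,1]\to K_R$ solve \eqref{e.gfv} with data $\eps_n,v_n,E_n$, and suppose that their lengths are bounded. Then the normalized graphs are precompact for uniform convergence, and every limit point is a parametrized evolution for $E$ and $v$.
\end{lemma}

\begin{proof}
The normalized graphs are equi-Lipschitz. Along a subsequence they converge uniformly, their derivatives converge weakly$^*$ in $L^\infty$, and $|\dot\sx_n|$ converges weakly$^*$ to some $\varrho\ge0$. The corresponding forces $\sw_n$ converge uniformly to $\sw$. The equation gives $\dot\st_n\sw_n=-\eps_n\dot\sx_n$ and $|\sw_n|\dot\sx_n+|\dot\sx_n|\sw_n=0$. In the limit, $\dot\st\,\sw=0$ and $|\sw|\dot\sx+\varrho\,\sw=0$. The last identity forces $\varrho=|\dot\sx|$ where $\sw\neq0$, and \eqref{e.par} follows.
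\end{proof}

Together with Theorem~\ref{t.main}, this gives a quantitative counterpart of Theorem~\ref{t.ARS}.

\begin{corollary}\label{c.path}
Assume {\rm(A1)} and {\rm(A3)}, and let $\Theta\in L^1(U)$ be given by Theorem~\ref{t.main} with $\eps_0=0$. For a.e.\ $v\in U$, every sequence of solutions of \eqref{e.gfv} in $K_R$ with $\eps_n\to0$ has a subsequence whose normalized graphs converge uniformly to a parametrized evolution, and the length of $\sx$ is at most $\Theta(v)$.
\end{corollary}

\subsection{Transport equation and mean-field energy balance}

Let $\eta_0$ be a probability measure on $K_R\times U$ whose second marginal has a bounded density. Let $\eps_n\to0$ in $(0,1)$, and let $E_n$ be energies that satisfy (A1) with the same $L$. Writing $\I_n$ for their Dini integrals, we assume that
\begin{equation}\label{e.En}
\sup_n\I_n(\eps_n)<\infty,\qquad\nabla_xE_n\to\nabla_xE\ \text{ uniformly on }\Omega .
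\end{equation}
The basic case is $E_n=E$, with $E$ satisfying (A1) and (A3). For $(x_0,v)\in\supp\eta_0$ let $x_n$ be the solution of \eqref{e.gfv} with data $\eps_n,v,E_n$ and $x_n(0)=x_0$. We assume that these solutions stay in $K_R$; see Remark~\ref{r.ass}. Let $\eta^n_t$ be the law of $(x_n(t),u(t,v))$ under $\eta_0$, and set
\[
w_n:=\nabla_xE_n(t,x)-u,\qquad w:=\nabla_xE(t,x)-u,\qquad\overline E:=E(t,x)-u\cdot x,\qquad J^n:=-\frac{w_n}{\eps_n}\,\eta^n_t\di t .
\]
All these measures are supported in a fixed compact set.

\begin{theorem}\label{t.mf}
In this setting the following hold.
\begin{itemize}
\item[(a)] The masses of $|J^n|$ are bounded. Equivalently, $\int_0^1\!\int|w_n|\di\eta^n_t\di t\le C\eps_n$ with $C$ independent of $n$.
\item[(b)] Along a subsequence, $W_1(\eta^n_t,\eta_t)\to0$ for every $t\in[0,1]$, and $J^n$ converges weakly$^*$ to a finite vector measure $J$. The curve $t\mapsto\eta_t$ has bounded variation for $W_1$, and $\eta:=\eta_t\di t$ satisfies
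\begin{equation}\label{e.transport}
\partial_t\eta+\dive_xJ+\dive_u(f\eta)=0,\qquad w\,\eta=0,\qquad|w|\,J+w\,|J|=0 .
\end{equation}
\item[(c)] For all $s<t$ in $[0,1]$ outside a countable subset of $(0,1)$,
\[
\int\overline E(t,\cdot)\di\eta_t+\int_{[s,t]\times\R^{2d}}|w|\di|J|
=\int\overline E(s,\cdot)\di\eta_s+\int_s^t\!\!\int\big(\partial_tE-f(u)\cdot x\big)\di\eta_\xi\di\xi .
\]
\item[(d)] There is a probability measure $\Pi$ on triples $(v,\st,\sx)$, where $(\st,\sx)$ is a parametrized evolution for $v$, such that the length of $\sx$ is $\Pi$-integrable and, for every continuous $\varphi$,
\[
\int\varphi\di\eta=\int\!\!\int_0^1\varphi\big(\st,\sx,u(\st,v)\big)\,\dot\st\di s\di\Pi .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The mass of $|J^n|$ is the expectation of the length $\ell_n$ of $x_n$. Hence (a) follows from Theorem~\ref{t.main} with $\eps_0=\eps_n$, from \eqref{e.En}, and from the bound on the density.

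We pass to a subsequence along which $J^n\rightharpoonup J$ and $|J^n|\rightharpoonup\vartheta$. Coupling along trajectories gives
\begin{equation}\label{e.W1}
W_1(\eta^n_s,\eta^n_t)\le|J^n|([s,t]\times\R^{2d})+L(t-s).
\end{equation}
Let $\mathcal N$ be the countable set of atoms of the time marginal of $\vartheta$. By a diagonal argument we may assume that $\eta^n_t$ converges for rational $t$ and for $t\in\mathcal N$. By \eqref{e.W1} it then converges for all $t$, and the limit has bounded variation. For $\varphi\in C^1$ and $s<t$ outside $\mathcal N\cap(0,1)$, we can pass to the limit in the weak form of \eqref{e.ce}:
\begin{equation}\label{e.weak}
\int\varphi(t,\cdot)\di\eta_t-\int\varphi(s,\cdot)\di\eta_s
=\int_s^t\!\!\int(\partial_t\varphi+f\cdot\nabla_u\varphi)\di\eta_\xi\di\xi+\int_{[s,t]\times\R^{2d}}\nabla_x\varphi\cdot\mathrm dJ .
\end{equation}
This is the first equation in \eqref{e.transport}. The second follows from (a). From $|w_n|J^n+w_n|J^n|=0$ we obtain $|w|J+w\vartheta=0$. Thus $\vartheta=|J|$ on $\{w\ne0\}$, which gives the third equation. In particular $w\cdot J=-|w||J|$, and (c) is \eqref{e.weak} with $\varphi=\overline E$.

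For (d), let $\Pi_n$ be the law of $(v,\ell_n,\st_n,\sx_n)$ in $U\times\R\times C([0,1];\Omega)$, where $(\st_n,\sx_n)$ is the normalized graph of $x_n$. This quadruple depends continuously on $(x_0,v)$. By (a), Markov's inequality, and the Arzel\`a--Ascoli theorem, the sequence $\Pi_n$ is tight. Let $\Pi$ be the narrow limit of a subsequence. Every point of $\supp\Pi$ is a limit of points of $\supp\Pi_n$ \cite[Proposition~5.1.8]{AGS}, so it gives a parametrized evolution by Lemma~\ref{l.par}. The second coordinate bounds the length of $\sx$, and it is $\Pi$-integrable by lower semicontinuity. The inner integral in (d) is bounded and continuous on the closed set where $\st$ is nondecreasing and $(1+\ell)$-Lipschitz. The identity, which holds for $\eta^n$ and $\Pi_n$, therefore passes to the limit. We finally discard the coordinate $\ell$.
\end{proof}

\begin{remark}
In the main example of \cite{AFH} the load is $v=\nabla_xE(0,x_0)$, with $x_0$ distributed according to a compactly supported measure $\mu_0$. The law of $v$ has a bounded density if $\mu_0$ does and if $E(0,\cdot)$ is of class $C^2$ with invertible Hessian on $\supp\mu_0$. If $\mu_0$ is only absolutely continuous and the Hessian is invertible $\mu_0$-a.e., the law of $v$ is absolutely continuous by the area formula, and Corollary~\ref{c.path} applies almost surely. The assumption of isolated critical points is needed in neither case.
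\end{remark}

\begin{remark}[Data-driven evolutions]
The $E_n$ may be energies reconstructed as in \cite[Section~4]{AFH}, from competitors with uniformly bounded Dini integrals. Theorem~\ref{t.mf} then describes the limit of the simulated dynamics in terms of the limit of the $E_n$. No relation is required between $\eps_n$ and the accuracy of $E_n$, whereas a comparison by Gronwall's lemma needs an accuracy that is exponentially small in $1/\eps_n$. We do not claim that \eqref{e.transport} has a unique solution, or that the energy is identified away from the observed region. By (a), viscous data violate the equilibrium condition by $O(\eps)$ in $L^1$, while the energy identity alone gives $O(\sqrt\eps)$.
\end{remark}

\section{Infinite-dimensional state spaces}\label{s.hilbert}

Let $\mathcal H$ be a Hilbert space, and let $\sA$ be a self-adjoint operator with an orthonormal basis of eigenvectors and eigenvalues $0\le\mu_1\le\mu_2\le\dots\to\infty$. We denote by $\mathcal H_n$ the span of the first $n$ eigenvectors and by $\mathsf P_n$ the projection onto it. We consider mild solutions of
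\begin{equation}\label{e.pde}
\eps\dot\zeta+\sA\zeta+\nabla G(t,\zeta)=v
\end{equation}
under the following assumptions, in which $L_0,L_1>0$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(B1)] $G(t,\cdot)\in C^1(\mathcal H)$ and $|\nabla G(t,\zeta)-\nabla G(s,\tilde\zeta)|\le L_0(|t-s|+|\zeta-\tilde\zeta|)$.
\item[(B2)] $G(t,\cdot)$ is of class $C^2$ on each $\mathcal H_n$, and for $\zeta,\tilde\zeta,h\in\mathcal H_n$
\[
\big|\nabla^2G(t,\zeta)[h,h]-\nabla^2G(s,\tilde\zeta)[h,h]\big|\le L_1(|t-s|+|\zeta-\tilde\zeta|)^\alpha\big(|h|^2+\langle\sA h,h\rangle\big).
\]
\end{itemize}

\begin{theorem}\label{t.hilbert}
Assume {\rm(B1)} and {\rm(B2)}, and let $d$ be large enough in terms of $\sA$ and $L_0$. For every compact $U\subset\mathcal H_d$ and every $\rho>0$ there is $\Theta\in L^1(U)$ such that
\[
\Var_{\mathcal H}(\zeta;[0,1])\le\Theta(v)
\]
for all $v\in U$, all $\eps\in(0,1]$, and all solutions of \eqref{e.pde} with $|\sA\zeta(0)|\le\rho$ and $\sup_t|\zeta(t)|\le\rho$. The same bound holds for every pointwise limit of such solutions.
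\end{theorem}

\begin{proof}
We eliminate the high modes by minimization, as in the classical reduction method \cite{Amann}, and show that the low modes form an approximate solution. Put
\[
\mu:=\mu_{d+1}-L_0,\qquad k_0:=\#\{j:\mu_j<3L_0\}+2+\log_2(3+\mu/L_0).
\]
We take $d$ so large that $\mu\ge L_0$ and $30\sqrt{k_0}\,L_0^2\le\mu^2$. For $n>d$ write $\mathcal H_n=\mathcal H_d\oplus Y$, and let $\mathcal E(t,\zeta):=\frac12\langle\sA\zeta,\zeta\rangle+G(t,\zeta)$. The constants below do not depend on $n$, $\eps$, $v$, or the solution.

\smallskip\emph{The reduced energy.}
For $x\in\mathcal H_d$, the function $y\mapsto\mathcal E(t,x+y)$ is $\mu$-strongly convex on $Y$. Its minimizer $y^*(t,x)$ is Lipschitz in each variable with constant $L_0/\mu\le1$, and $|y^*(0,0)|\le|\nabla G(0,0)|/\mu$. The function $E_n(t,x):=\mathcal E(t,x+y^*(t,x))$ satisfies
\begin{equation}\label{e.red}
\nabla_xE_n=\sA x+\mathsf P_d\nabla G(t,x+y^*),\qquad
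\nabla_x^2E_n[\xi,\xi]=\min_{h\in Y}\nabla^2\mathcal E(t,x+y^*)[\xi+h,\xi+h].
\end{equation}
The first formula gives (A1), uniformly in $n$. The minimum in the second is attained at $h=\nabla_xy^*\xi$, for which $|h|\le|\xi|$ and $|\sA h|\le2L_0|\xi|$. Using the minimizer at one point as a competitor at another, we deduce from (B2) that $\nabla_x^2E_n$ is $\alpha$-H\"older, uniformly in $n$. Thus the Dini integrals are bounded.

By \eqref{e.red}, the Hessian of $E_n$ differs from $\sA|_{\mathcal H_d}$ by at most $2L_0$. With at most $\#\{j:\mu_j<3L_0\}$ exceptions, its eigenvalues therefore lie in $[L_0,\mu+3L_0]$. Hence \eqref{e.k} holds with some $k\le k_0$, and $\theta\ge L_0^2/\mu^2$.

\smallskip\emph{Galerkin solutions.}
Let $\zeta_n=x+y$ solve the projection of \eqref{e.pde} onto $\mathcal H_n$, with $\zeta_n(0)=\mathsf P_n\zeta(0)$. Duhamel's formula gives
\[
|\zeta_n(t)-\mathsf P_n\zeta(t)|\le\frac{L_0}\eps\int_0^t|\zeta_n-\zeta|\di s .
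\]
By Gronwall's lemma, $\zeta_n\to\zeta$ uniformly for fixed $\eps$. For large $n$, the curve $x$ thus stays in $K_R$, where $R\ge\rho+1$ is a fixed integer.

Let $p:=\nabla_y\mathcal E(t,\zeta_n)=-\eps\dot y$ and $q:=L_0|p|/\mu$. Strong convexity gives $|y-y^*(t,x)|\le|p|/\mu$, whence
\[
|\eps\dot x+\nabla_xE_n(t,x)-v|\le L_0|y-y^*(t,x)|\le q .
\]
Moreover $|\dot p-\nabla_y^2\mathcal E\,\dot y|\le L_0(|\dot x|+1)$. Taking the scalar product with $p$, we find
\[
\frac1\mu\dot q+\frac q\eps\le\frac{L_0^2}{\mu^2}(|\dot x|+1)\le\theta(|\dot x|+1).
\]
Finally $q(0)\le C$. Thus $x$ is an approximate solution with $\kappa=1/\mu$, for a suitable $L$ independent of $n$. Proposition~\ref{p.approx} gives $\int|\dot x|\le\Theta_n(v)$, with $\int_U\Theta_n\di v\le C$. By \eqref{e.e},
\[
\int_0^1|\dot y|\di t=\frac\mu{L_0}\int_0^1\frac q\eps\di t\le C(1+\Theta_n(v)).
\]
The variation is lower semicontinuous under pointwise convergence. The theorem follows with $\Theta:=C(1+\liminf_n\Theta_n)$, which is integrable by Fatou's lemma.
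\end{proof}

\begin{remark}
It is essential here that $\theta$ depends on $k$ and not on $d$. The loss $\sqrt k$ in Lemma~\ref{l.across} is a time-dependent counterpart of the path-length bound of Gupta, Balakrishnan, and Ramdas \cite{GBR} for convex quadratic functions.
\end{remark}

\section{Examples}

\subsection{The elastic rod and the Allen--Cahn equation}

The discrete rod of \cite[Section~5]{AFH} has energy
\[
E(t,x)=\sum_{j=0}^da(x_{j+1}-x_j),\qquad x_0:=f_1(t),\quad x_{d+1}:=f_2(t).
\]
Suppose that $f_1,f_2$ are Lipschitz, $a\in C^{1,1}_{\rm loc}(\R)$, and $a''\in BV_{\rm loc}(\R)$. Then (A1) holds. The oscillation of the Hessian on a cube of side $2r$ is at most a constant times the sum, over $j$, of the variation of $a''$ on an interval of length $Cr$ around $x_{j+1}-x_j$. By Fubini's theorem $\omega(r)\le Cr$, so (A3) holds. Theorem~\ref{t.main} thus applies to nonconvex potentials, to potentials with affine pieces, and to the piecewise quadratic potentials used for the reconstruction in \cite{AFH}.

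For an example in infinite dimension, let $D\subset\R^N$ be bounded and open, and consider
\[
\eps\partial_t\zeta-\Delta\zeta+\Psi'(\zeta)=b(t)+v\ \text{ in }D,\qquad\zeta=0\ \text{ on }\partial D,
\]
where $\Psi''$ is bounded and Lipschitz and $b\colon[0,1]\to L^2(D)$ is Lipschitz. On $\mathcal H=L^2(D)$, the function $G(t,\zeta)=\int_D(\Psi(\zeta)-b(t)\zeta)$ satisfies (B1). It also satisfies (B2), because the H\"older and Sobolev inequalities give
\[
\int_D|\Psi''(\zeta)-\Psi''(\tilde\zeta)|\,h^2\le\|\Psi''(\zeta)-\Psi''(\tilde\zeta)\|_{L^{N+1}}\|h\|^2_{L^{2+2/N}}\le C\|\zeta-\tilde\zeta\|_{L^2}^{2/(N+1)}\|h\|_{H^1_0}^2 .
\]
Theorem~\ref{t.hilbert} therefore applies. It also covers $\Psi(s)=(s^2-1)^2/4$ when $b$ and the initial data are bounded in $L^\infty(D)$. Indeed, the eigenfunctions are bounded, so the maximum principle bounds $\zeta$ uniformly in $\eps$ and $v\in U$, and $\Psi$ can be modified outside a compact interval.

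\subsection{Optimality}

\begin{proposition}\label{p.sharp}
Let $R=2$, $U=[-1,1]^d$, and $u(t,v)=v$.
\begin{itemize}
\item[(a)] For $d=1$ there is $E\in C^\infty$, strictly convex in $x$, such that for $v=0$ the length of the solution starting at $0$ tends to infinity as $\eps\to0$.
\item[(b)] For $d=1$ there is $E$ satisfying {\rm(A1)} and {\rm(A3)} such that no bound $\Theta$ valid for all $\eps$ belongs to $L^p(U)$ for any $p>1$.
\item[(c)] For $d=2$ there is $E(t,x)=E_0(x)-b(t)x_1$, with $b$ Lipschitz and $E_0\in C^{1,\alpha}_{\rm loc}$ for all $\alpha<1$, such that no bound $\Theta$ valid for all $\eps$ and all solutions in $K_R$ belongs to $L^1(U)$.
\end{itemize}
\end{proposition}

\begin{proof}
We use an elementary fact about the scalar equation $\eps\dot x=-\Psi'(x)+\beta(t)$, with $\Psi'$ and $\beta$ continuous and $\Psi'$ nondecreasing. If the solutions are uniformly bounded, $t>0$, and $\Psi'(c)<\beta(t)$, then $\liminf_{\eps\to0}x_\eps(t)\ge c$. Indeed, at times near $t$ the velocity exceeds a fixed multiple of $1/\eps$ wherever $x\le c$. The symmetric statement holds if $\Psi'(c)>\beta(t)$.

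(a) Take $E=\Psi(x)-b(t)x$ with $\Psi'(x)=\mathrm{sgn}(x)\exp(-1/|x|)$ and $b(t)=\exp(-1/t)\sin(1/t)$. The solutions stay in $[-1,1]$. At the times $t_j:=1/(\pi/2+j\pi)$ we have $x_\eps(t_j)\to(-1)^jt_j$, and $\sum_jt_j=\infty$.

(b) Take $E=\Psi(x)-b(t)x$ with $\Psi(x)=(|x|-1)_+^4$. Let $b$ run, successively for $i=1,2,\dots$, through $\lfloor2^i/(8i^2)\rfloor$ periods of the triangular wave that starts at $0$ and has amplitude $2^{-i}$ and slopes $\pm1$. This takes a time less than $1$, after which we set $b=0$. The solutions starting at $0$ stay in $[-2,2]$. If $|v|<2^{-i}$, then $b+v$ takes both signs in each period of the $i$-th wave, so the lower limit of the length is at least $2\lfloor2^i/(8i^2)\rfloor$. Hence there is $c>0$ such that, for small $s>0$,
\begin{equation}\label{e.lower}
\liminf_{\eps\to0}\int_0^1|\dot x_\eps|\di t\ge\frac c{s\log^2(1/s)}\qquad\text{whenever }|v|<s .
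\end{equation}
This excludes $\Theta\in L^p$ for $p>1$.

(c) Keep $\Psi$ and $b$ from (b). Put $h_j:=1/(j\log^2j)$. For $j\ge j_0$, with $j_0$ large, choose disjoint intervals $(c_j-2h_j,c_j+2h_j)\subset(0,1)$. Let $\phi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and set
\[
E_0(x):=\Psi(x_1)+\sum_{j\ge j_0}\phi\Big(\frac{x_2-c_j}{h_j}\Big)\Big(\frac{\log^4j}2(x_2-c_j)^2+\frac{x_1}{j^3}\Big).
\]
On bounded sets, the gradient of the $j$-th term has modulus at most $C\log^2j/j$ and Lipschitz constant at most $C\log^4j$. As the terms have disjoint supports, $E_0\in C^{1,\alpha}_{\rm loc}$ for every $\alpha<1$. If $|v_2|<\log^2j/j$, the line $x_2=c_j+v_2/\log^4j$ is invariant, and on it $x_1$ solves the equation in (b) with load $v_1-j^{-3}$. By \eqref{e.lower}, any bound $\Theta$ is at least a fixed multiple of $j^4/\log^2j$ on the rectangle
\[
\{|v_1-j^{-3}|<j^{-4},\ |v_2|<\log^2j/j\}.
\]
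For large $j$ these rectangles are disjoint, so $\int_U\Theta\di v$ dominates a tail of the harmonic series.
\end{proof}

\end{document}
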